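\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}

\title{Two Rocks, One Minimum:\\ A Short Proof of the Mutual Information Gain Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Schoenebeck proved that, for two conditionally independent views of a hidden label,
the Bayesian posterior predictors maximize the $f$-mutual information gain, and that for a
well-defined prior they are the only maximizers up to a permutation of the labels. Their proof
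rests on the variational representation of $f$-divergence and its equality case.

We prove the full theorem from the definitions, in two displayed lines. The expected gain is the
average of a minimum over one real variable, and the upper bound, its attainment and the
uniqueness can all be read from that minimum. No differentiability is needed. The guarantees for
both of their forecast elicitation mechanisms follow as corollaries, the multi-task one without
its stability hypothesis.
\end{abstract}

\section{Introduction}

In co-training \cite{BM}, a learner sees two views $X_A,X_B$ of each instance and wants to predict
a label $Y$. For example, $X_A$ may be a patient's scan, $X_B$ her blood test, and $Y$ her
disease. Suppose that no diagnoses are on record, and that the two views are independent once the
disease is known. Kong and Schoenebeck \cite{KS} studied two questions in this situation.

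\medskip
(*Learning) \emph{Which objective, computed without labels, is maximized by the correct forecasts
of $Y$?}

\medskip
(**Mechanism design) \emph{If two experts hold one view each, which payment makes them report
those forecasts?}

\medskip
They answered both with the \emph{$f$-mutual information gain}, which pays two predictors for
agreeing about the same patient and charges them for agreeing about different patients. Their main
theorem \cite[Theorem 4.4]{KS} identifies the maximizers of the expected gain. Its proof first
solves a larger problem, in which the reward function also varies, by importing the dual
representation of $f$-divergence \cite{NWJ}. It then returns from optimal rewards to optimal
predictors by inverting $f'$. We show that this round trip can be skipped.

\paragraph{Our contribution}
\begin{description}
\item[Learning] We give a direct proof of both halves of the main theorem
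(Section~\ref{sec:cotraining}). It uses no lemma from \cite{KS} and no result about divergences.
The first half holds for every convex $f$, as in \cite{KS}. The second holds for every strictly
convex $f$, where \cite{KS} asks for an invertible derivative.

\item[Mechanism design] We deduce the multi-task and single-task theorems
\cite[Theorems 5.2 and 5.4]{KS} from the main theorem (Section~\ref{sec:elicitation}). The
stability hypothesis of the former turns out to be redundant, and the latter needs no separate
scoring rule argument.
\end{description}

\paragraph{Technical contribution}
Let $T$ be the agreement between the two predictors, let $K$ be the ratio of the joint law of the
views to the product of their marginals, and let $g(T)$ be a slope of $f$ at $T$. The expected gain
is the average of
\[
\min_t\,\big[f(t)+g(T)(K-t)\big].
\]
The minimum is attained at $t=T$, while the choice $t=K$ gives $f(K)$, whose average is the
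$f$-mutual information. So it is optimal to have $T=K$. Conditional independence says that the
posteriors do.

\subsection{Related work}

\paragraph{Learning}
The model, the gain, the theorem and identity \eqref{eq:bayes} below are due to Kong and
Schoenebeck \cite{KS}. Cao, Xu, Kong and Wang \cite{CXKW} apply the theorem to learning from
crowds. Sun et al.\ \cite{TCGM} extend its KL case to many views, again through the dual
representation.

The inequality we use is not new. It is the Fenchel--Young inequality at a single point, which also
underlies the representation of Nguyen, Wainwright and Jordan \cite{NWJ}. Measuring a model of a
density ratio directly against the true ratio is the idea of Bregman ratio matching \cite{GH,SSK}.
The closest earlier argument is that of M.~Shannon \cite[Section 2]{Sh}, who derives the
variational bound from tangent lines, for positive densities and strictly convex, twice
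continuously differentiable $f$, in the setting of $f$-GANs. What we offer is a shorter route to
the co-training theorem from these classical ideas. Section~\ref{sec:comparison} says exactly what
is saved.

\paragraph{Mechanism design}
Chen, Shen and Zheng \cite{CSZ} adapt the mechanisms of \cite{KS} to the purchase of data, and
Schoenebeck and Yu \cite{SY} design related mechanisms that elicit signals. Both papers use the
dual representation.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta_\Sigma$ for the set of probability vectors on a finite set $\Sigma$.

\subsection{Convex functions}

Let $f$ be a real-valued convex function on $\R$ or on $[0,\infty)$. The variable $t$ always ranges
over its domain. The \emph{conjugate} of $f$ is
\[
f^\star(u):=\sup_t\,[ut-f(t)].
\]
A number $u$ is a \emph{subgradient} of $f$ at $s$, written $u\in\partial f(s)$, if $t=s$ minimizes
$f(t)-ut$. As in \cite{KS}, we fix a choice $g(s)\in\partial f(s)$ for every $s\ge0$. Some standard
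examples, such as $t\log t$, have slope $-\infty$ at $0$, so that the gain needs a convention
there. Appendix~\ref{app} supplies the convention and covers these functions too.

\subsection{$f$-mutual information}

Let $X_A,X_B$ take values in finite sets $\Sigma_A,\Sigma_B$, from which we delete the values of
probability zero. On $\Sigma_A\times\Sigma_B$ put
\[
U(x_A,x_B):=\Pr[x_A,x_B],\qquad V(x_A,x_B):=\Pr[x_A]\Pr[x_B]>0,\qquad K:=U/V.
\]
The \emph{$f$-mutual information} is $MI^f(X_A;X_B):=\E_V f(K)$.\footnote{This is the convention
used in Lemma 2.4, Table 1 and the theorems of \cite{KS}. The displayed definition of $D_f$ there
has its arguments in the opposite order, a mismatch pointed out in \cite{CSZ}.} For
$f(t)=t\log t$ it is the usual mutual information $I(X_A;X_B)$.

\section{Model and Assumptions}

The label $Y$ takes values in a finite set $\Sigma$. The \emph{prior} is the joint law of
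$(X_A,X_B,Y)$. A $\Sigma$-valued random variable $Z$ is a \emph{solution} if $X_A$ and $X_B$ are
independent given $Z$.

\begin{assumption}[Conditional independence]\label{ass:ci}
The label $Y$ is a solution.
\end{assumption}

\subsection{Predictors}

A \emph{triple} $h=(h_A,h_B,\p)$ consists of two predictors $h_A:\Sigma_A\to\Delta_\Sigma$ and
$h_B:\Sigma_B\to\Delta_\Sigma$ and a vector $\p\in\Delta_\Sigma$. Its \emph{agreement} is the
function
\[
T_h(x_A,x_B):=\sum_{y\in\Sigma}\frac{h_A(x_A)(y)\,h_B(x_B)(y)}{\p(y)}.
\]
We read $0/0$ as $0$, and exclude triples that would divide a positive number by $0$. The
\emph{posterior triple} $h^Z$ of a solution $Z$ is given by
\[
h^Z_A(x_A)(y)=\Pr[Z=y\mid x_A],\qquad h^Z_B(x_B)(y)=\Pr[Z=y\mid x_B],\qquad \p^Z(y)=\Pr[Z=y].
\]
A permutation $\pi$ of $\Sigma$ acts on a triple by relabeling the coordinates of all its vectors,
so that $\pi h^Z=h^{\pi(Z)}$.

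\subsection{Well-defined and stable priors}

The two conditions of \cite[Section 3.1]{KS} concern the system of equations $T_h=K$.

\begin{definition}[Well-defined]
The prior is well-defined if any two triples satisfying $T_h=K$ differ by a permutation of
$\Sigma$.
\end{definition}

\begin{definition}[Stable]
The prior is stable if no triple that differs from $h^Y$ in $h_A$ alone, or in $h_B$ alone,
satisfies $T_h=K$.
\end{definition}

\section{Co-training: the main theorem}\label{sec:cotraining}

\subsection{$f$-mutual information gain}

Each task $\ell$ carries an independent copy $(x_A^\ell,x_B^\ell)$ of $(X_A,X_B)$. We see the first
view for $\ell\in\mathcal L_A$ and the second for $\ell\in\mathcal L_B$. These two finite sets
intersect, and at least one of them has two or more elements. The \emph{$f$-mutual information
gain} of a triple $h$ is\footnote{The second average has
$|\mathcal L_A||\mathcal L_B|-|\mathcal L_A\cap\mathcal L_B|$ terms. The denominator printed in
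\cite{KS} squares the last term, and so vanishes when $\mathcal L_A=\mathcal L_B$. The proofs there
treat the expression as an average, as does \cite{CXKW}.}
\begin{equation}\label{eq:gain}
\operatorname*{avg}_{\ell\in\mathcal L_A\cap\mathcal L_B} g\big(T_h(x_A^\ell,x_B^\ell)\big)
\;-\operatorname*{avg}_{\substack{\ell\in\mathcal L_A,\ m\in\mathcal L_B\\ \ell\ne m}}
f^\star\Big(g\big(T_h(x_A^\ell,x_B^m)\big)\Big).
\end{equation}
We denote its expectation by $MIG^f(h)$.

\subsection{Maximizers of the gain}

\begin{theorem}\label{thm:main}
Let $f$ be convex, let Assumption~\ref{ass:ci} hold, and maximize $MIG^f$ over all triples.
\begin{description}
\item[Solution$\to$Maximizer] For every solution $Z$ the triple $h^Z$ is a maximizer, and the
maximum equals $MI^f(X_A;X_B)$.
\item[Maximizer$\to$(Permuted) ground truth] If $f$ is strictly convex, every maximizer $h$
satisfies $T_h=K$. If in addition the prior is well-defined, then $h=h^{\pi(Y)}$ for some
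permutation $\pi$.
\end{description}
\end{theorem}

This contains \cite[Theorem 4.4]{KS}. Indeed, a convex function with an invertible derivative is
affine on no interval, and so is strictly convex.

\begin{proof}
For a solution $Z$, conditional independence reads
$\Pr[x_A,x_B]=\sum_y\Pr[x_A,Z=y]\Pr[x_B,Z=y]/\Pr[Z=y]$. Dividing by $\Pr[x_A]\Pr[x_B]$ gives
\begin{equation}\label{eq:bayes}
K=T_{h^Z}.
\end{equation}

Let $h$ be any triple and put $T=T_h$. Views of the same task have law $U=KV$, and views of
different tasks have law $V$. So, by the definition of $f^\star$,
\begin{equation}\label{eq:min}
MIG^f(h)=\E_V\big[Kg(T)-f^\star(g(T))\big]
=\E_V\min_t\big[f(t)+g(T)(K-t)\big]\le\E_V f(K).
\end{equation}
The minimum is attained at $t=T$ because $g(T)\in\partial f(T)$, and the inequality is the choice
$t=K$.

\emph{Solution$\to$Maximizer.} By \eqref{eq:bayes} these two values of $t$ coincide for $h=h^Z$, so
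$h^Z$ attains equality in \eqref{eq:min}.

\emph{Maximizer$\to$(Permuted) ground truth.} A maximizer $h$ attains equality too. As $V>0$, the
choice $t=K$ then attains the minimum at every pair $(x_A,x_B)$. A strictly convex function has
only one minimizer, so $T_h=K=T_{h^Y}$. For a well-defined prior this means $h=\pi h^Y=h^{\pi(Y)}$.
\end{proof}

\section{Forecast elicitation without verification}\label{sec:elicitation}

Now Alice observes $X_A$, Bob observes $X_B$, and each reports a forecast of $Y$. The designer
knows the law $\p$ of $Y$. The payments divide by $\p$, so we take it to be positive.

We use the strategy model of \cite{KS}. A \emph{strategy} maps an agent's signal to a distribution
over forecasts. Tasks are a priori similar and come in random order, so an agent applies one
strategy to every task. The two agents randomize independently. \emph{Truth-telling} is the profile
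$(h_A^Y,h_B^Y)$, and a \emph{permutation profile} is one of the form $(\pi h_A^Y,\pi h_B^Y)$. A
mechanism is \emph{(strictly) truthful} when truth-telling is a (strict) equilibrium. It is
\emph{focal} when it is strictly truthful, no profile pays more in expectation than truth-telling,
and only permutation profiles can pay as much.

By drawing one forecast for each possible signal, we turn a strategy profile into a pair of
independent random predictors $h_A,h_B$. Each term in the payments below involves one report from
each agent, so this does not change the expected payment.

\subsection{Multi-task: a focal mechanism}

The mechanism $MCG(f)$ of \cite{KS} pays each agent the gain \eqref{eq:gain}, computed from the
reports and $\p$.

\begin{theorem}\label{thm:focal}
If Assumption~\ref{ass:ci} holds, the prior is well-defined and $f$ is strictly convex, then
$MCG(f)$ is focal. Truth-telling pays each agent $MI^f(X_A;X_B)$ in expectation.
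\end{theorem}

The next lemma explains why stability need not be assumed.

\begin{lemma}\label{lem:stable}
Let the prior be well-defined. Given $\p$ and one of the two predictors, at most one choice of the
other gives $T_h=K$. In particular, under Assumption~\ref{ass:ci} the prior is stable.
\end{lemma}

\begin{proof}
The choices form a convex set, because $T_h$ is linear in each predictor. There are at most
$|\Sigma|!$ of them, and a finite convex set has at most one point. Stability follows because
$T_{h^Y}=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:focal}]
The expected payment is $\E\,MIG^f(h)$ for the random triple $h=(h_A,h_B,\p)$. By
Theorem~\ref{thm:main} it is at most $MI^f(X_A;X_B)$, truth-telling attains this value, and every
profile that attains it has $T_h=K$ almost surely.

Take such a profile. By independence, there is a fixed value of $h_A$ for which almost every $h_B$
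gives $T_h=K$. Lemma~\ref{lem:stable} makes $h_B$ almost surely constant, and the same holds for
$h_A$. Since the prior is well-defined, the profile is a permutation profile. If one agent is
truthful, the lemma forces the other to be truthful too, so the equilibrium is strict.
\end{proof}

\subsection{Single-task: a strictly truthful mechanism}

With one task, the \emph{common ground mechanism} of \cite{KS} pays each agent
$\log T_h(x_A,x_B)$.

\begin{theorem}
Under Assumption~\ref{ass:ci} the common ground mechanism is truthful, and strictly so if the prior
is stable. Truth-telling pays each agent $I(X_A;X_B)$ in expectation.
\end{theorem}

\begin{proof}
Suppose that Bob is truthful; the other case is symmetric. Then $\E\,h_B(X_B)=\p$, so $\E_VT_h=1$
for every $h_A$. For $f(t)=t\log t$ we have $g(t)=1+\log t$ and $f^\star(g(t))=t$, whence
\[
MIG^f(h)=\E_U[1+\log T_h]-\E_VT_h=\E_U\log T_h.
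\]
This is Alice's expected payment when she uses $h_A$. By Theorem~\ref{thm:main} and
Appendix~\ref{app}, it is at most $I(X_A;X_B)$, the truthful predictor attains this value, and
equality requires $T_h=K$. For a stable prior that forces $h_A=h_A^Y$. Averaging over $h_A$ covers
mixed strategies.
\end{proof}

\section{Comparing the proofs}\label{sec:comparison}

\subsection{What is removed}

The proof in \cite{KS} has five parts:
\begin{enumerate}
\item the dual representation of $f$-divergence with its equality case, quoted without proof
(Lemma 2.4);
\item its specialization to mutual information (Lemma 2.6);
\item the optimization over all reward functions (Lemma 4.1);
\item identity \eqref{eq:bayes} (Claim 2.8);
\item the passage from optimal rewards back to agreements, by inverting $f'$.
\end{enumerate}
We keep the fourth, which takes one division, and replace the other four by \eqref{eq:min}.

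One could also assemble a proof from \eqref{eq:bayes} and the argument of \cite{Sh}. It would use
the formula $f^\star(f'(s))=sf'(s)-f(s)$, the tangent line inequality, and the equality case of
that inequality. These would first have to be restated for nonsmooth $f$, such as $|t-1|$, and for
priors with zeros. In \eqref{eq:min} one minimum does the work of all three, already in that
generality. The saving over such an assembled proof is modest, since the underlying inequality is
the same.

\subsection{What has to remain}

Our proof uses one identity and one scalar inequality, and the first half of
Theorem~\ref{thm:main} implies both. For the identity, take $f(t)=(t-1)^2$. Then
$MIG^f(h)=MI^f(X_A;X_B)-\E_V(K-T_h)^2$, so the theorem gives \eqref{eq:bayes}. For the inequality,
take $\rho=g$ and $\kappa=f^\star\circ g$ in the following claim. It is an analogue of Savage's
characterization of proper scoring rules \cite{Sav}; see \cite{Zel} for related results on density
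ratio losses.

\begin{claim}\label{claim:converse}
Let $\rho,\kappa:[0,\infty)\to\R$, $|\Sigma_A|=|\Sigma_B|=2$ and $|\Sigma|=3$. Suppose that $h^Y$
maximizes $\E_U\rho(T_h)-\E_V\kappa(T_h)$ for every prior satisfying Assumption~\ref{ass:ci}. Then
\[
k\rho(s)-\kappa(s)\le k\rho(k)-\kappa(k)\qquad\text{for all }k,s\ge0.
\]
\end{claim}

The proof is in Appendix~\ref{app}. This is not a lower bound on the length of a proof. It shows
that neither of our two steps establishes more than the theorem requires.

\section{Conclusion and discussion}

The mutual information gain theorem follows from comparing two values of one real variable: the
agreement $T$ that the predictors produce, and the ratio $K$ that the posteriors produce. The same
comparison gives the incentive guarantees of both mechanisms. Like \cite{KS}, we treat the expected
gain over unrestricted predictors and take well-definedness as a hypothesis. Sample size,
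computation, and the question of which priors are well-defined lie outside this argument.

\appendix
\section{Additional proofs}\label{app}

\paragraph{Infinite slope at zero}
The definition of the gain in \cite{KS} assumes a real subgradient at every point, but the KL,
reverse KL and Hellinger examples have none at $0$. To include them, let $f$ be convex on
$(0,\infty)$ with $g(s)\to-\infty$ as $s\downarrow0$, and put $f(0):=\lim_{s\downarrow0}f(s)$.
Assume that $MI^f(X_A;X_B)$ is finite, which is automatic if $f(0)<\infty$ or if $K>0$ everywhere.

A pair with $T=s>0$ and $K=k$ is treated exactly as before. Its integrand in \eqref{eq:min} is
\[
L_s(k):=\min_{t\ge0}\big[f(t)+g(s)(k-t)\big]=f(s)+g(s)(k-s).
\]
At a pair with $T=0$ we define the integrand to be $\lim_{s\downarrow0}L_s(k)$. For $t\log t$ this
is the usual convention $\log0=-\infty$, $0\log0=0$.
\begin{itemize}
\item If $k>0$, the choice $t=k/2$ gives $L_s(k)\le f(k/2)+g(s)k/2\to-\infty$.
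\item If $k=0$, then $f(s)\le L_s(0)\le f(0)$ as soon as $g(s)\le0$, so $L_s(0)\to f(0)$.
\end{itemize}
At these pairs, then, the integrand is at most $f(K)$, with equality exactly when $T=K$. The proof
of Theorem~\ref{thm:main} uses nothing else about the integrand, so the theorem holds for such $f$.

\begin{proof}[Proof of Claim~\ref{claim:converse}]
Fix $k,s\ge0$ and put $\varepsilon=1/(k+2)$. Let $(X_A,X_B)$ equal $(1,1)$, $(1,0)$, $(0,1)$,
$(0,0)$ with respective probabilities
\[
k\varepsilon^2,\qquad \varepsilon-k\varepsilon^2,\qquad \varepsilon-k\varepsilon^2,\qquad
1-2\varepsilon+k\varepsilon^2.
\]
Then $V(1,1)=\varepsilon^2$ and $K(1,1)=k$. Take $\Sigma=\{0,1,2\}$ and $Y=X_A$. This is a
solution, so $T_{h^Y}=K$.

Let $M$ be obtained from $K$ by changing the value at $(1,1)$ to $s$. Let $h_A(x)$ be the point
mass at $x$, and for small $\delta>0$ put
\[
\p=(\delta,\delta,1-2\delta),\qquad
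h_B(x)=\big(\delta M(0,x),\ \delta M(1,x),\ 1-\delta M(0,x)-\delta M(1,x)\big).
\]
This is a triple with $T_h=M$. The objective equals $\E_V[K\rho(T_h)-\kappa(T_h)]$, and its terms
for $h$ and $h^Y$ differ only at $(1,1)$. Optimality of $h^Y$ therefore gives
$\varepsilon^2[k\rho(s)-\kappa(s)]\le\varepsilon^2[k\rho(k)-\kappa(k)]$.
\end{proof}

\end{document}
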